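\documentclass[11pt]{article}

\usepackage[vmargin=30mm,hmargin=33mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,thmtools,thm-restate}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{microtype,hyperref}

\declaretheorem{theorem}
\declaretheorem[numberlike=theorem]{lemma}
\declaretheorem[numberlike=theorem]{proposition}

\setitemize{noitemsep}
\setenumerate{noitemsep}

\title{Long Odd Cycles in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel, Kaski, Korhonen, Lenzen, Paz and Suomela [PODC 2015] detect cycles of length $k$ in the \emph{congested clique} using $2^{O(k)}\log n$ matrix products. Local computation is free in this model, so NP-hardness does not explain the exponential factor. We ask whether the factor is needed, and show that for \emph{undirected} graphs it is not. Let $\rho<0.157$ be the exponent of matrix multiplication in the model, and let $\varepsilon>0$ be any constant.
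\begin{itemize}
\item[--] For every $k\le n$, all cycle lengths up to $k$ in an undirected graph can be determined deterministically in $O(n^{\rho+\varepsilon}+k\log^2 n)$ rounds.
\item[--] Hence the matrix multiplication bound for triangles extends to all lengths up to $n^{\rho}$, and lengths up to $n^{1-\Omega(1)}$ take $n^{1-\Omega(1)}$ rounds. For odd $k$, the earlier bounds become trivial at $k=\Theta(\log n)$.
\end{itemize}
The proof rests on a structure theorem for nearly shortest odd cycles that meet a prescribed edge set. We also deduce two barriers from a reduction of Koana and Kumabe. Reducing our second term to $k^{1-\Omega(1)}$ for all $k$, or detecting directed $k$-cycles in $2^{o(k)}n^{1-\Omega(1)}$ rounds, would give a single exponent below $1$ for detecting cliques of every fixed size.
\end{abstract}

\begin{table}[b!]
\centering
\begin{tabular*}{\linewidth}{@{}l@{\extracolsep{\fill}}l@{}l@{}r@{}}
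\toprule
& \multicolumn{3}{@{}c}{Rounds}\\
\cmidrule{2-4}
Problem & This work & Prior work & \\
\midrule
$k$-cycle detection, $k$ odd & $O(n^{0.157}+k\log^2 n)$ & $2^{O(k)}n^{0.157}$ & \cite{CKKLPS}\\
\ \ $\cdot$ $\log^2 n\le k\le n^{0.15}$ & $O(n^{0.157})$ & $O(n/\log n)$ & trivial\\
\ \ $\cdot$ $k=\Theta(\sqrt n)$ & $O(\sqrt n\log^2 n)$ & $O(n/\log n)$ & trivial\\
\midrule
all cycle lengths up to $k$ & $O(n^{0.157}+k\log^2 n)$ & $2^{O(k)}n^{0.157}$ & \cite{CKKLPS}\\
\bottomrule
\end{tabular*}
\caption{Bounds for undirected graphs, all evaluated at $\omega<2.3712$~\cite{Dupont}.}\label{tab:results}
\end{table}

\section{Introduction}

In the congested clique, each of $n$ nodes starts out knowing its incident edges in an input graph $G$. In every synchronous round, each node may send a separate $O(\log n)$-bit message to each other node. Only rounds are counted, and local computation is unrestricted. Every graph problem can thus be solved in $O(n/\log n)$ rounds by collecting the whole input.

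Censor-Hillel et al.~\cite{CKKLPS} gave a fast matrix multiplication algorithm for this model. They combined it with colour-coding~\cite{AYZ} to detect a cycle of length exactly $k$, directed or undirected, using $2^{O(k)}\log n$ matrix products. For a centralised algorithm, one expects a superpolynomial dependence on $k$, since the case $k=n$ is NP-hard. This reason does not apply to nodes that can solve NP-hard problems for free. \emph{Does the exponential factor have to be paid in communication?}

We show that in undirected graphs all the exponential work can be done locally. The factor $2^{O(k)}$ then turns into an additive term that is nearly linear in $k$. Table~\ref{tab:results} compares the bounds.

\subsection{Cycles in Undirected Graphs}

Let $\rho$ be the infimum of all $\sigma$ such that two $n\times n$ matrices of $O(\log n)$-bit integers, stored one row per node, can be multiplied deterministically in $O(n^\sigma)$ rounds. By~\cite{CKKLPS} we have $\rho\le 1-2/\omega$, where $\omega$ is the centralised exponent. The bound $\omega<2.3712$~\cite{Dupont} gives $\rho<0.157$, and the bound $\omega\le 9/4$ of a recent preprint~\cite{OpenAI} gives $\rho\le 1/9$.

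\begin{restatable}{theorem}{thmmain}\label{thm:main}
For every constant $\varepsilon>0$ there is a deterministic congested clique algorithm that, given an undirected graph $G$ and an integer $3\le k\le n$, finds all $\ell\le k$ for which $G$ has a cycle of length exactly $\ell$, in $O(n^{\rho+\varepsilon}+k\log^2 n)$ rounds.
\end{restatable}

The difficulty lies in the odd lengths. A graph with no $k$-cycle is sparse when $k$ is even and large~\cite{BS}, so the nodes can afford to learn it. For odd $k$, such a graph can have $\lfloor n^2/4\rfloor$ edges. The proof has three ingredients.

\paragraph{Marking edges.}
We mark all but $\tilde O(n^{1+\varepsilon}+kn)$ of the edges, and every node learns the graph $H$ of unmarked edges; here $\tilde O$ hides polylogarithmic factors. Marked edges can be stretched into longer paths. Specifically, let $g$ be the length of a shortest odd cycle with a marked edge. Then $G$ has cycles of all odd lengths from $g+s$ to $k$, where the constant $s$ depends only on $\varepsilon$. This leaves the task of finding $g$ and deciding the lengths between $g$ and $g+s$.

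\paragraph{Nearly shortest odd cycles.}
The remaining cycles are nearly shortest among the odd cycles with a marked edge. Searching for odd closed walks does not find them, because such a walk may owe its parity to a short odd cycle inside $H$. We prove that they can be assembled from one path of $H$ and two nearly shortest paths of $G$ that start at a common vertex $w$. Moreover, these two paths can be taken from a graph $T_w$ with $\tilde O(n)$ edges, which we call a \emph{preserver} (Theorem~\ref{thm:structure}). Node $w$ can then search $H\cup T_w$ by brute force.

\paragraph{Computing preservers.}
The paths in $T_w$ may be long, but they exceed the distance between their ends by only a constant. We use this to compute all $n$ preservers with polylogarithmically many matrix products, whatever the value of $k$. This is why the two terms in Theorem~\ref{thm:main} add rather than multiply.

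\subsection{Barriers to Improvement}

Theorem~\ref{thm:main} includes triangle detection, so a better first term would also speed up that problem. The second term and the restriction to undirected graphs are both tied to clique detection.

\begin{restatable}{proposition}{proplower}\label{prop:lower}
Let $0<\delta<1$. Suppose that in the congested clique either
\begin{enumerate}[label=(\alph*)]
\item directed $k$-cycles can be detected in $2^{o(k)}n^{\delta}$ rounds for all $k$, or
\item undirected cycles of length $k=n$ can be detected in $O(n^\delta)$ rounds.
\end{enumerate}
Then for every fixed $r$, cliques on $r$ vertices can be detected in $n^{\delta+o(1)}$ rounds.
\end{restatable}

We know of no exponent $\delta<1$ that works for all $r$; the algorithm of Dolev et al.~\cite{DLP} has exponent $1-2/r$. Part~(a) is a direct distributed reading of a reduction by Koana and Kumabe~\cite{KK}, and part~(b) adds one gadget to it.

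\subsection{Additional Related Work}

Even cycles have much faster algorithms than odd ones. The case $k=4$ takes $O(1)$ rounds~\cite{CKKLPS}, and every even $k\le\log n$ takes $O(k^2)$ rounds~\cite{CFGLLO}. For any even $k$, the Bondy--Simonovits theorem~\cite{BS} gives $O(kn^{2/k})$ rounds, in the manner of Drucker et al.~\cite{DKO}. For odd and directed cycles, Censor-Hillel, Even and Vassilevska Williams~\cite{CEV} improve on~\cite{CKKLPS} in graphs with many $k$-cycles; their bound has a factor $k^{O(k)}$. See~\cite{Survey} for a survey. We are not aware of an earlier non-trivial bound for odd lengths that grow faster than $\log n$.

In the centralised setting, recent work gives algorithms that are subexponential in $k$ for undirected $k$-paths and for undirected cycles of length \emph{at least} $k$~\cite{ELSX}, together with evidence against such algorithms for directed $k$-paths~\cite{ELSX,KK}. Those algorithms concern running time, and their dependence on $k$ is superpolynomial.

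Several of our steps adapt known ideas. The plan of either learning a sparse graph or inferring cycles from density follows the girth algorithm of~\cite{CKKLPS}. It is classical that density forces many even cycle lengths~\cite{BS,Verstraete}. Our count of unmarked edges uses the sampling argument of Bodwin and Patel~\cite{BP} for fault-tolerant spanners, and the marking procedure is a form of filtering~\cite{LMSV}. Preservers are relatives of fault-tolerant BFS structures~\cite{PP}. The fact that a nearly shortest walk can intersect itself only locally also underlies the detour algorithm of Bez\'akov\'a et al.~\cite{BCDF}. Our computation of preservers extends Seidel's use of squaring and of residues of distances~\cite{Seidel}; see~\cite{CVX} for other extensions.

\section{Nearly Shortest Odd Cycles}\label{sec:structure}

\paragraph{Preliminaries.}
The graph $G$ is simple and undirected. Paths and cycles have no repeated vertices, and $|P|$ is the number of edges of $P$. We write $P[x,y]$ for the subpath between $x$ and $y$, and $+$ for concatenation. Distances in $G$ are denoted by $d$, and distances in a subgraph $C$ by $d_C$. The \emph{excess} of an $x$--$y$ path $P$ is $|P|-d(x,y)$. A subpath of $P$ never has larger excess than $P$.

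Fix an integer $s\ge1$ and let $c=600s$. Let $D$ be an arbitrary set of edges, called \emph{marked}. A cycle is marked if it contains a marked edge. Let $g$ be the length of a shortest odd marked cycle, or $\infty$ if there is none.

The \emph{fringe} of a path consists of its first $c+1$ and last $c+1$ vertices. A subgraph $T_w\subseteq G$ is a \emph{preserver} for the vertex $w$ if it has the following property.
\begin{quote}
Let $P$ be a path of $G$ from $w$ to some vertex $u$, with excess at most $c$ and a marked last edge. Let $F$ be a set of at most $4c+4$ vertices that misses the fringe of $P$. Then $T_w$ contains a $w$--$u$ path of length $|P|$ whose last edge is marked and whose fringe misses $F$.
\end{quote}
The definition gives no control over the middle of the new path. The next theorem shows that none is needed.

\begin{theorem}\label{thm:structure}
Let $T_w$ be a preserver for $w$, for each vertex $w$. If $G$ has a marked cycle of odd length $L\le g+s$, then for some $w$ the graph $(G-D)\cup T_w$ has a marked cycle of length $L$.
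\end{theorem}

The proof takes up this section. Call a marked cycle of length $L$ a \emph{target}. We use the assumption on $L$ in the following form:
\begin{equation}\label{eq:min}
\text{every odd marked cycle has length at least } L-s.
\end{equation}
If a target has only one marked edge $wu$, then $T_w$ contains this edge and we are done. So we assume that every target has at least two marked edges.

\subsection{Ears and Shortcuts}

Let $C$ be a target. Its \emph{segments} are the components of $C-D$; each is a path, possibly a single vertex. An \emph{ear} is a path with two distinct ends on $C$ that shares no other vertex and no edge with $C$. A path with both ends on $C$ splits into ears and edges of $C$, which we call its \emph{pieces}.

An ear $R$ with ends $x,y$ is an \emph{odd ear over} the segment $Q$ if $x,y\in Q$ and the cycle $R+Q[x,y]$ is odd. Its \emph{gain} is $|Q[x,y]|-|R|$. We first show that every substantial shortcut of $C$ uses an odd ear of large gain. In particular, small savings cannot accumulate.

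\begin{lemma}\label{lem:shortcut}
Let $\beta\ge s$, and let $S$ be a path with ends $x,y$ on $C$. If no piece of $S$ is an odd ear of gain greater than $\beta$, then $|S|\ge d_C(x,y)-10\beta$.
\end{lemma}

\begin{proof}
Every piece $R$ of $S$, with ends $x',y'$, satisfies
\begin{equation}\label{eq:piece}
|R|\ge d_C(x',y')-\beta .
\end{equation}
Otherwise $R$ is an ear, and it forms an odd cycle of length less than $L-s$ with one of the two arcs of $C$ between its ends. By \eqref{eq:min}, this arc lies in a segment, so $R$ is an odd ear of gain greater than $\beta$.

Fix a marked edge $e=pq$ of $C$. Call a piece of $S$ \emph{crossing} if the shorter arc of $C$ between its ends contains $e$. Let $P=C-e$, directed from $p$ to $q$, and let $G'$ be the union of $P$ and the non-crossing pieces. Since $|P|$ is even, \eqref{eq:min} shows that
\begin{equation}\label{eq:saving}
\text{if $G'$ has a $p$--$q$ path of length $|P|-j$ with $j>s$, then $j$ is odd.}
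\end{equation}

Let $W$ be a shortest $p$--$q$ path in $G'$ and let $\Delta=|P|-|W|$. We claim that $\Delta\le4\beta$. Suppose not. For $z\in P$ define $\varphi(z)=|P[p,z]|-d_{G'}(p,z)$. Along $P$, this function is non-decreasing from $0$ to $\Delta$. Along $W$, it grows by at most $\beta$ from one vertex of $P$ to the next, by \eqref{eq:piece}.

Call $z\in W\cap P$ a \emph{record} if $W[p,z]$ contains no vertex of $P$ beyond $z$. Both $p$ and $q$ are records. Let $z$ be the first record with $\varphi(z)>s$. The vertex of $P$ that $W$ visits last before $z$ does not lie beyond the previous record, so its value is at most $s$. Hence $s<\varphi(z)\le2\beta$. The path $W[p,z]+P[z,q]$ has length $|P|-\varphi(z)$, so $\varphi(z)$ is odd by \eqref{eq:saving}.

The same argument from the other end gives $z'\in W\cap P$ such that $W[z',q]$ contains no vertex of $P$ before $z'$, and
\[ |P[z',q]|-|W[z',q]|=\Delta-\varphi(z') \]
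is odd and lies in $(s,2\beta]$. Now $\varphi(z')>2\beta\ge\varphi(z)$. So $z'$ comes after $z$ on $P$, and also on $W$ because $z$ is a record. Therefore $W[p,z]+P[z,z']+W[z',q]$ is a path. It is shorter than $P$ by $\varphi(z)+\Delta-\varphi(z')$, an even number greater than $s$. This contradicts \eqref{eq:saving} and proves the claim.

The claim implies $d_{G'}(x',y')\ge|P[x',y']|-4\beta\ge d_C(x',y')-4\beta$ for all $x',y'\in C$. This bounds the length of every run of non-crossing pieces of $S$. If $S$ has at most one crossing piece, then \eqref{eq:piece} and the triangle inequality give $|S|\ge d_C(x,y)-9\beta$. Otherwise, let the first crossing piece start at $x'$ and the last one end at $y'$. The shorter arcs of both pieces contain $p$, so
\[
|S|\ge d_C(x,x')+d_C(x',p)+d_C(p,y')+d_C(y',y)-10\beta\ge d_C(x,y)-10\beta. \qedhere
\]
\end{proof}

An odd ear over $Q$ can be used to change the parity of a cycle through $Q$. This gives a version of \eqref{eq:min} for even cycles.

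\begin{lemma}\label{lem:flip}
Let $\delta\ge0$, and let $R$ be an odd ear over $Q$ of gain at least $-\delta$. Let $X=Q+S$ be a cycle, where the path $S$ begins and ends with marked edges. Suppose that $|R[r,r']|\le|S[r,r']|+\delta$ for all inner vertices $r,r'$ of $R$ that lie on $S$. Then $|X|\ge L-s-\delta$.
\end{lemma}

\begin{proof}
By \eqref{eq:min}, it suffices to find an odd marked cycle of length at most $|X|+\delta$. We may assume that $X$ is even. Let $x,y$ be the ends of $R$ and let $A=Q[x,y]$, so that $|R|\le|A|+\delta$. If no inner vertex of $R$ lies on $X$, we replace $A$ by $R$ in $X$.

Otherwise, follow $X$ from $x$, away from $A$, up to the first inner vertex $r$ of $R$. Call this path $E_1$. Define the path $E_2$ from $y$ to $r'$ in the same way. Both paths leave $Q$, so both contain a marked edge. If $E_1+R[r,x]$ or $E_2+R[r',y]$ has odd length, it is an odd marked cycle of length at most $|X|-|A|+|R|\le|X|+\delta$.

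If both have even length, then the marked cycle formed by $A$, $E_1$, $R[r,r']$ and $E_2$ has the parity of
\[ |A|+|R[x,r]|+|R[r,r']|+|R[r',y]|\equiv|A|+|R|\equiv1\pmod 2 .\]
Its length is $|X|-|S[r,r']|+|R[r,r']|\le|X|+\delta$.
\end{proof}

A \emph{switch} is an odd ear of gain at least $-22s$.

\begin{lemma}\label{lem:two}
If $C$ has a switch over $Q$, then every odd ear over another segment has gain at most $24s$.
\end{lemma}

\begin{proof}
Let $R$ be an odd ear of maximum gain over $Q$, and let $A$ be the subpath of $Q$ between its ends. Let $R'$ be an odd ear over a segment $Q'\ne Q$. Obtain $X$ from $C$ by substituting $R'$ for the subpath of $Q'$ between the ends of $R'$.

If inner vertices $r,r'$ of $R$ lie on $X$, then they are inner vertices of $R'$, and $R'[r,r']$ misses $C$. Suppose that $|R[r,r']|>|R'[r,r']|+23s$. Then $R\cup R'[r,r']$ contains an ear $R''$ with the same ends as $R$ and with $|R''|<|R|-23s\le|A|-s$. By the choice of $R$, it is not an odd ear. Substituting $R''$ for $A$ in $C$ therefore gives an odd marked cycle, which contradicts \eqref{eq:min}.

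So Lemma~\ref{lem:flip} applies with $\delta=23s$, and the gain of $R'$ is $L-|X|\le24s$.
\end{proof}

\subsection{Exchanging Paths}

\paragraph{Splitting a target.}
Let $Q$ be a segment of a target $C$, with ends $u$ and $v$, possibly equal. Cut the rest of $C$ at a vertex $w\notin Q$ into a $w$--$u$ path $P_1$ and a $w$--$v$ path $P_2$ whose lengths differ by at most one. Both paths end in marked edges. Let $N$ be the set of vertices of $Q$ that are at most $c$ steps along $Q$ from $u$ or $v$.

For $s\le\beta\le46s$, call $(C,Q)$ \emph{$\beta$-tame} if all odd ears over segments other than $Q$ have gain at most $\beta$. Note that $11\beta\le c$.

\begin{lemma}\label{lem:tame}
If $(C,Q)$ is $\beta$-tame, then $P_1$ has excess at most $11\beta$. Moreover, every $w$--$u$ path of length $|P_1|$ whose fringe misses $N\setminus\{u\}$ meets $Q$ only in $u$. The same holds for $P_2$ and $v$.
\end{lemma}

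\begin{proof}
Let $S$ be any $w$--$u$ path, and let $x$ be its first vertex on $Q$. Let $j$ be the distance along $Q$ from $x$ to the nearer end. Every piece of $S[w,x]$ starts outside $Q$, so Lemma~\ref{lem:shortcut} gives
\[ |S[w,x]|\ge d_C(w,x)-10\beta\ge|P_1|+j-11\beta .\]
Taking $S$ to be a shortest path proves the first claim. If $|S|=|P_1|$, we get $j+|S[x,u]|\le11\beta\le c$. Then $x$ lies both in $N$ and in the fringe of $S$, which proves the second claim.
\end{proof}

\begin{lemma}\label{lem:parity}
Suppose that $C$ has no switch over a segment other than $Q$. Let $S$ be a path from $w$ to a vertex $y\in P_i$, with no inner vertex on $Q$ and with excess at most $22s$. If $2|S|<L-23s$, then $|S|\equiv|P_i[w,y]|\pmod2$.
\end{lemma}

\begin{proof}
The pair $(C,Q)$ is $s$-tame, so $P_1$ and $P_2$ have excess at most $11s$. If $u\ne v$, let $P$ be the path $P_1\cup P_2$. If $u=v$, then $d(w,u)\ge L/2-11s>|S|$, and we let $P=C-u$. In both cases $P$ contains every vertex and edge that $S$ shares with $C$.

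It suffices to show that each ear $R=S[x,x']$ among the pieces of $S$ has the parity of $P[x,x']$. Suppose not, and let $x$ precede $x'$ on $S$. The odd cycle $R+P[x,x']$ has length at most
\[ |R|+|P[w,x]|+|P[w,x']|\le|R|+|S[w,x]|+|S[w,x']|+22s\le2|S|+22s<L-s. \]
By \eqref{eq:min}, it is unmarked. So $R$ is an odd ear over the segment containing $x$, which is not $Q$. Its gain is at least $d(x,x')-|R|\ge-22s$. Thus $R$ is a switch, a contradiction.
\end{proof}

\paragraph{Admissible pairs.}
Let $(C,Q)$ be $\beta$-tame. A $w$--$u$ path $P_1'$ and a $w$--$v$ path $P_2'$ form an \emph{admissible pair} if
\begin{itemize}
\item[--] each $P_i'$ has length $|P_i|$, ends in a marked edge, and meets $Q$ only in its last vertex, and
\item[--] the two fringes share only $w$, and also $u$ if $u=v$.
\end{itemize}
The pair $(P_1,P_2)$ is admissible.

\emph{Either path of an admissible pair can be replaced by a path in $T_w$ so that the pair stays admissible.} To replace $P_1'$, let $F$ be the union of $N$ and the fringe of $P_2'$, with $w$ and $u$ removed. This set has at most $4c+4$ vertices and misses the fringe of $P_1'$. By Lemma~\ref{lem:tame}, the path $P_1'$ has excess at most $c$, so the preserver supplies a replacement. By the same lemma, the replacement meets $Q$ only in $u$.

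\paragraph{Collisions.}
An admissible pair \emph{collides} if its paths have a common inner vertex. If it does not collide, then $P_1'$, $Q$ and $P_2'$ form a target.

Suppose that it collides. Let $z$ be the last inner vertex of $P_1'$ that lies on $P_2'$, and put
\[ t_i=|P_i'[w,z]|,\qquad X=P_1'[z,u]+Q+P_2'[v,z]. \]
Both $t_1$ and $t_2$ lie between $d(w,z)$ and $d(w,z)+11\beta$. Also, $z$ is outside the fringe of at least one of the two paths. Hence
\begin{equation}\label{eq:collision}
|t_1-t_2|\le11\beta,\qquad t_1+t_2>c,\qquad |X|=L-t_1-t_2>c .
\end{equation}
By the choice of $z$, the closed walk $X$ is a cycle. It is marked and shorter than $L-s$, so it is even by \eqref{eq:min}. Therefore
\begin{equation}\label{eq:odd}
t_1\not\equiv t_2\pmod 2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
A segment has no marked edges. So it suffices to find, for some $C$ and $Q$, an admissible pair that lies in $T_w$ and does not collide. There are three cases.

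\emph{Case 1: no target has a switch.}
Take any target $C$ and any segment $Q$. Then $(C,Q)$ is $s$-tame. Replace $P_1$ by a path $P_1'$ in $T_w$, and suppose that $(P_1',P_2)$ collides. By \eqref{eq:collision},
\[ 2t_1\le t_1+t_2+11s<L-c+11s<L-23s. \]
Lemma~\ref{lem:parity} applied to $P_1'[w,z]$ gives $t_1\equiv t_2\pmod 2$, contradicting \eqref{eq:odd}. Thus $P_1'$, $Q$ and $P_2$ form a new target. It has $Q$ as a segment, it can be split at the same vertex $w$, and by assumption it has no switch. The symmetric argument for the new target replaces $P_2$.

\emph{Case 2: some target $C$ has a segment $Q$ with $|Q|>46s$, and no switch over any other segment.}
Again $(C,Q)$ is $s$-tame. Replace both paths by paths in $T_w$, and suppose that the resulting pair collides. Then $S=P_2'[w,z]+P_1'[z,u]$ is a path with no inner vertex on $Q$. Its length is $|P_1|+t_2-t_1\le|P_1|+11s$, so its excess is at most $22s$. Moreover,
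\[ 2|S|\le2|P_1|+22s\le L-|Q|+1+22s<L-23s. \]
Lemma~\ref{lem:parity} gives $|S|\equiv|P_1|\pmod 2$, again contradicting \eqref{eq:odd}.

\emph{Case 3: neither of the above holds.}
Take a target $C$ that has a switch. Either $C$ has switches over two different segments, or all its switches are over one segment of length at most $46s$. In both situations every odd ear has gain at most $46s$; in the first, this follows from Lemma~\ref{lem:two}. By Lemma~\ref{lem:shortcut},
\[ d(x,y)\ge d_C(x,y)-460s\qquad\text{for all }x,y\in C. \]
Choose a switch $R$, over a segment $Q$ and with ends $x,y$, that minimises $|Q[x,y]|$. In the first situation $|Q[x,y]|<L/2$, so $|R|\le d_C(x,y)+22s$. In the second, $|R|\le68s$. In both, $R$ has excess at most $482s$, and so do all its subpaths.

The pair $(C,Q)$ is $46s$-tame, so we can replace both $P_1$ and $P_2$ by paths in $T_w$. If the resulting pair collides, then Lemma~\ref{lem:flip} applies to $R$ and $X$ with $\delta=482s$. It gives $|X|\ge L-483s$, whereas \eqref{eq:collision} gives $|X|<L-600s$. So the pair does not collide.
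\end{proof}

\section{Upper Bounds}

Fix $\varepsilon>0$ and an integer $a\ge2$ with $1/a<\varepsilon$. From now on,
\[ s=2a^2,\qquad c=600s,\qquad b=\lceil\log_2n\rceil . \]
Hidden constants, and the degrees of unspecified polylogarithmic factors, may depend on $\varepsilon$. We use the following deterministic primitives.
\begin{itemize}
\item[--] If every node sends and receives at most $m\ge n$ messages, all messages can be delivered in $O(m/n)$ rounds~\cite{Lenzen}.
\item[--] All-pairs distances in an unweighted undirected graph can be computed with $O(\log n)$ integer matrix products~\cite{Seidel}, \cite[Section~3.3]{CKKLPS}.
\item[--] A Boolean product $YZ$ can be computed, together with a \emph{witness} for each non-zero entry, with polylogarithmically many integer matrix products~\cite{AN}, \cite[Section~3.4]{CKKLPS}. A witness for the entry $(i,j)$ is an index $h$ with $Y[i,h]=Z[h,j]=1$.
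\end{itemize}

\subsection{Marking Edges}

Let $f_0=6(a^2+b)$ and $J=\{(a,f_0),(a+1,f_0),(b,k)\}$. A graph $K$ is \emph{elastic} if for every edge $xy$ of $K$, every $(j,f)\in J$ and every set $F$ of at most $f$ vertices other than $x$ and $y$, the graph $K-F$ has an $x$--$y$ path of length $2j+1$. A union of elastic graphs is elastic, so every graph has a largest elastic subgraph.

\begin{lemma}\label{lem:sparse}
There is an integer $M\ge n$ with $M=O(n^{1+1/a}\log n+kn\log n)$ such that every $n$-vertex graph with more than $M$ edges has an elastic subgraph with at least one edge.
\end{lemma}

\begin{proof}
Consider a graph with no such subgraph. We can delete all its edges one at a time, each time choosing an edge $e$ that violates elasticity of the remaining graph. This gives a pair $(j,f)\in J$ and a set $F_e$ of at most $f$ vertices, disjoint from $e$, that meets every remaining $(2j+2)$-cycle through $e$.

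Fix $(j,f)$, and let $E'$ be the set of edges deleted with this pair. Sample each vertex independently with probability $\pi=1/(2f)$. Keep $e\in E'$ if both its ends are sampled and no vertex of $F_e$ is. This happens with probability at least $\pi^2/2$. The kept edges contain no $(2j+2)$-cycle: if $e$ were the first deleted edge of such a cycle, then $F_e$ would contain a sampled vertex.

By Bondy and Simonovits~\cite{BS}, a graph on $m$ vertices without a $(2j+2)$-cycle has at most $100(j+1)m^{1+1/(j+1)}$ edges. Taking expectations gives
\[ |E'|\,\pi^2/2\le100(j+1)\,n^{1/j}\cdot\pi n, \]
so $|E'|\le400(j+1)fn^{1+1/j}$. We sum this over $J$ and use $n^{1/b}\le2$.
\end{proof}

\begin{lemma}\label{lem:mark}
In $O((n^{1/a}+k)\log^2n)$ rounds, all nodes can deterministically learn a common spanning subgraph $H\subseteq G$ such that every edge outside $H$ lies in an elastic subgraph of $G$.
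\end{lemma}

\begin{proof}
Each edge is owned by its smaller end, and initially no edge is marked. We proceed in phases. The nodes announce how many unmarked edges they own, which gives a numbering of these edges. If there are more than $4M$ of them, we divide them into at most $n$ groups of between $2M$ and $4M$ edges, and send each group to a different node. That node marks all edges in the largest elastic subgraph of its group and informs their owners.

By Lemma~\ref{lem:sparse}, at most $M$ edges of each group stay unmarked. So a phase takes $O(M/n)$ rounds and at least halves the number of unmarked edges. After $O(\log n)$ phases, at most $4M$ remain, and these form $H$. They are spread evenly over the nodes and broadcast in $O(M/n)$ rounds.
\end{proof}

We now take $D=E(G)\setminus E(H)$ as the set of marked edges, and define $g$ as in Section~\ref{sec:structure}.

\begin{lemma}\label{lem:stretch}
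The graph $G$ has a cycle of every odd length in $[g+s,k]$. If $D\ne\emptyset$, it also has a cycle of every even length in $[s+2,k]$.
\end{lemma}

\begin{proof}
Consider a length $g+2t\le k$ with $t\ge a^2$. Let $C$ be an odd cycle of length $g$ through a marked edge $e$, and let $K$ be an elastic subgraph containing $e$. Write $t=t_0+mb$ with $m\ge0$ and $a^2\le t_0<a^2+b$. Since $t_0\ge a^2$, it is a sum of terms equal to $a$ or $a+1$.

Let $U$ be the set of vertices at most $2t_0$ steps along $C$ from an end of $e$. Start with the one-edge path $e$. For each term $j$ of the sum, replace an edge of the current path by a path of length $2j+1$ in $K$ whose inner vertices avoid $U$ and the current path. This is possible because at most $6t_0\le f_0$ vertices must be avoided. We obtain a path $R$ in $K$ of length $2t_0+1$ between the ends of $e$, with no inner vertex in $U$.

We claim that $R$ has no inner vertex on $C$ at all. Properly $2$-colour the even cycle $Z=R+e$, and cut $C$ into paths at the vertices it shares with $Z$. Since $C$ is odd, one of these paths, say $S$, has a parity that disagrees with the colours of its ends. Then $S$ forms an odd marked cycle with the arc of $Z$ that joins its ends through $e$. Hence $|S|\ge g-(2t_0+1)$. The rest of $C$ is thus a path with at most $2t_0+1$ edges, and it contains $e$ and all common vertices of $C$ and $Z$. These vertices therefore lie in $U$, which proves the claim.

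So $(C-e)+R$ is a cycle of length $g+2t_0$ that contains an edge of $K$. We now repeat the following $m$ times: replace an edge of $K$ on the cycle by a path of length $2b+1$ in $K$ that avoids the other vertices of the cycle, of which there are at most $k$. The final cycle has length $g+2t$.

For an even length $2+2t\le k$ with $t\ge a^2$, take any marked edge $e$ and build $R$ as above with $U=\emptyset$. Then apply the last step to the cycle $R+e$.
\end{proof}

\subsection{Computing Preservers}

\begin{lemma}\label{lem:preserver}
In $O(n^{\rho+\varepsilon})$ rounds, each node $w$ can deterministically learn a preserver $T_w$ with $\tilde O(n)$ edges.
\end{lemma}

We prove the lemma by searching for walks in an auxiliary directed graph whose states rule out short loops.

\paragraph{Preliminaries.}
Identify the vertices with $b$-bit strings. A \emph{box} is either the empty set or the set of all vertices that have prescribed values in at most $5c+4$ bit positions. There are polylogarithmically many boxes. For any vertex $x$ and any set of at most $5c+4$ other vertices, some box contains $x$ and none of the others.

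A \emph{state over} the vertex $x$ is a tuple $(x;B_{-c},\dots,B_c)$, where the $B_i$ are boxes, $x\in B_0$, and $x\notin B_1\cup\dots\cup B_c$. Let $\Gamma$ be the directed graph on the states that has an arc
\[ (x;B_{-c},\dots,B_c)\to(x';B'_{-c},\dots,B'_c) \]
whenever $xx'$ is an edge of $G$ and $B'_i=B_{i+1}$ for $-c\le i<c$. The arc is marked if $xx'$ is. We also write $\Gamma$ for the Boolean adjacency matrix, and $\Gamma_D$ for the matrix of marked arcs.

Node $x$ holds the rows indexed by states over $x$, and it can construct these rows of $\Gamma$ and $\Gamma_D$ locally. A product of two matrices indexed by states splits into polylogarithmically many $n\times n$ products.

\paragraph{Walks and paths.}
A walk in $\Gamma$ projects to a walk $x_0,\dots,x_\ell$ in $G$. If $0<j-i\le c$, then $x_j$ lies in the box $B_{j-i}$ of the $i$th state and $x_i$ does not, so $x_i\ne x_j$. A repetition with $j-i>c$ would give $d(x_0,x_\ell)<\ell-c$. Hence \emph{the projection is a path whenever $\ell\le d(x_0,x_\ell)+c$.}

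Conversely, let $P=x_0,\dots,x_\ell$ be a path whose fringe misses a set $F$ of at most $4c+4$ vertices. For $0\le j\le\ell$, choose a box $Z_j$ that contains $x_j$ but excludes $F\setminus\{x_j\}$ and the up to $c$ preceding vertices of $P$. Put $Z_j=\emptyset$ for all other $j$. The states $(x_j;Z_{j-c},\dots,Z_{j+c})$ form a walk in $\Gamma$, which we call a \emph{lift} of $P$.

Consider any walk of length $\ell$ with the same first and last states as the lift. Its $j$th vertex lies in $Z_j$ whenever $j\le c$ or $j\ge\ell-c$. So its fringe also misses $F$.

\paragraph{Finding the lengths.}
For a state $\sigma$ over $w$ and a state $\tau$ over $u$, let
\[ \Lambda(\sigma,\tau)=\{\ell\le d(w,u)+c : \Gamma^\ell[\sigma,\tau]=1\}. \]
This set is empty if $d(w,u)=\infty$, and otherwise lies in the window $[d(w,u),d(w,u)+c]$. The windows differ from pair to pair, but we can treat them all at once by grouping the lengths according to their residues.

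Let $m=c+3$, let $h$ be a power of two, and let $I$ be a set of non-negative integers. For each residue $j$ modulo $m$, define a Boolean matrix $Y_j$ by
\[ Y_j[\sigma,\xi]=1\iff ih\in\Lambda(\sigma,\xi)\text{ for some }i\in I\text{ with }i\equiv j\pmod m . \]
Suppose that $i\in I$ and that $\ell=(i+1)h$ lies in the window of $(\sigma,\tau)$. We claim that
\begin{equation}\label{eq:pack}
Y_{i\bmod m}[\sigma,\xi]=\Gamma^{ih}[\sigma,\xi]\qquad\text{for every state $\xi$ with }\Gamma^h[\xi,\tau]=1 .
\end{equation}
Let such a state $\xi$ be over $x$, so that $d(x,u)\le h$. If $\Gamma^{ih}[\sigma,\xi]=1$, then $ih\in\Lambda(\sigma,\xi)$, because $ih\le d(w,u)+c-h\le d(w,x)+c$. Conversely, suppose that $i'h\in\Lambda(\sigma,\xi)$ with $i'\equiv i\pmod m$. Then
\[ \ell-c\le d(w,u)\le(i'+1)h\le d(w,x)+c+h\le\ell+c+2h . \]
This gives $|i'-i|\le c+2<m$, so $i'=i$. The claim follows.

By \eqref{eq:pack}, we have $\Gamma^\ell[\sigma,\tau]=(Y_{i\bmod m}\Gamma^h)[\sigma,\tau]$. Furthermore, every witness for this entry is the state at position $ih$ of some $\sigma$--$\tau$ walk of length $\ell$.

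\paragraph{Algorithm description.}
The preservers are computed in three steps.
\begin{description}
\item[Step 1: Distances and powers.] Compute all distances in $G$. By repeated squaring, compute $\Gamma^h$ for all powers of two $h\le n+c$.

\item[Step 2: Lengths.] Go through these values of $h$ in decreasing order. Before handling $h$, each node knows which multiples of $2h$ belong to the sets $\Lambda(\sigma,\tau)$ in its rows. Initially the only candidate is $0$, which belongs exactly when $\sigma=\tau$. Take $I$ to be the set of even non-negative integers. The nodes form the matrices $Y_j$ locally and compute the $m$ products $Y_j\Gamma^h$. These determine the odd multiples of $h$. After $h=1$, all sets $\Lambda(\sigma,\tau)$ are known.

\item[Step 3: Last arcs.] Take $h=1$ and let $I$ contain all non-negative integers. Compute the products $Y_j\Gamma$ and $Y_j\Gamma_D$ with witnesses. For every $\sigma$ over $w$, every $\tau$ and every positive $\ell\in\Lambda(\sigma,\tau)$, node $w$ learns the last arc of one $\sigma$--$\tau$ walk of length $\ell$. If some such walk ends in a marked arc, it also learns one such arc. The projections of all these arcs form $T_w$.
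\end{description}

\paragraph{Analysis.}
We use polylogarithmically many $n\times n$ integer products, each of which takes $O(n^{\rho+\varepsilon/2})$ rounds. The total is $O(n^{\rho+\varepsilon})$ rounds, and each $T_w$ has $\tilde O(n)$ edges.

Let $\xi\to\tau$ be an arc selected for $(\sigma,\tau,\ell)$. As in the proof of \eqref{eq:pack}, we have $\ell-1\in\Lambda(\sigma,\xi)$. By induction on $\ell$, the arc is therefore the last arc of a $\sigma$--$\tau$ walk of length $\ell$ that projects into $T_w$.

Now let $P$ and $F$ be as in the definition of a preserver, and let $\sigma$ and $\tau$ be the first and last states of a lift of $P$. Step~3 selects a marked arc for $(\sigma,\tau,|P|)$. The resulting walk projects to a path in $T_w$ of length $|P|$, with the same ends as $P$ and a marked last edge, whose fringe misses $F$. This proves Lemma~\ref{lem:preserver}. \qed

\subsection{Cycle Detection}

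\thmmain*

\begin{proof}
Compute $H$ by Lemma~\ref{lem:mark} and the preservers by Lemma~\ref{lem:preserver}. This takes $O(n^{\rho+\varepsilon}+k\log^2n)$ rounds. Node $w$ now knows $H\cup T_w$, and it knows which edges of this graph are marked.

\emph{Odd lengths.} Node $w$ reports an odd length $\ell\le k$ if $H\cup T_w$ contains either a cycle of length $\ell$ or an odd marked cycle of length at most $\ell-s$. In the latter case $\ell\ge g+s$, so every report is correct by Lemma~\ref{lem:stretch}.

Conversely, suppose that $G$ has a cycle of odd length $\ell\le k$. If it is unmarked, then it lies in $H$ and every node reports $\ell$. If it is marked and $\ell<g+s$, we apply Theorem~\ref{thm:structure} with $L=\ell$. If it is marked and $\ell\ge g+s$, we apply the theorem with $L=g$. In both cases some node reports $\ell$. All reports are broadcast as $k$-bit vectors in $O(k)$ rounds.

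\emph{Even lengths.} If $D=\emptyset$, then every node knows $G$. Otherwise, all even lengths in $[s+2,k]$ occur by Lemma~\ref{lem:stretch}. The remaining even lengths are at most the constant $s$. We test each of them with the deterministic colour-coding algorithm of~\cite[Theorem~3]{CKKLPS}, in $O(n^{\rho+\varepsilon})$ rounds in total.
\end{proof}

\section{Lower Bounds}

Unconditional lower bounds for decision problems of this kind would imply new circuit lower bounds~\cite{DKO}. We therefore compare problems by reductions, as Korhonen and Suomela do~\cite{KS}. Our starting point is the following construction.

\begin{lemma}[{Koana and Kumabe~\cite[proof of Proposition~3.3]{KK}}]\label{lem:kk}
Fix $r$. From an $n$-vertex graph $G$ one can construct an integer $\kappa=O(\log n)$ and a directed graph $G'$ on $n'=O(n\log n)$ vertices, with a source $p$ and a sink $q$, such that the following hold.
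\begin{itemize}
\item[--] $G$ has an $r$-clique if and only if $G'$ has a path on $\kappa$ vertices, and every such path runs from $p$ to $q$.
\item[--] Each edge of $G$ contributes $O(1)$ arcs to $G'$, determined by its two ends. The rest of the construction depends only on $n$ and $r$.
\end{itemize}
\end{lemma}

\proplower*

\begin{proof}
In both parts we build a graph on $O(n\log n)$ vertices from $G'$. Each node simulates $O(\log n)$ of these vertices. Distributing the input and simulating one round each take $O(\log^2n)$ rounds.

For (a), add the arc $q\to p$ to $G'$. Any $\kappa$-cycle in the resulting graph contains a path of $G'$ on $\kappa$ vertices, and any such path closes to a $\kappa$-cycle. Since $2^{o(\kappa)}=n^{o(1)}$, the claim follows.

For (b), replace each vertex $v\notin\{p,q\}$ of $G'$ by a gadget $v_1\leftrightarrow v_2\leftrightarrow v_3$. Arcs that entered $v$ now enter $v_1$, and arcs that left $v$ now leave $v_3$. Let $h=n'-\kappa$. Add vertices $z_0,\dots,z_h$, the arcs $q\to z_0$ and $z_h\to p$, and the arcs $z_{i-1}\to v_3$ and $v_1\to z_i$ for every gadget and every $1\le i\le h$.

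A Hamiltonian cycle traverses each gadget in one piece, either forwards or backwards. Starting at $p$, it must follow arcs of $G'$ and traverse gadgets forwards until it reaches $q$. It then alternates between the vertices $z_i$ and backward gadgets until it returns to $p$. This second part visits all $h+1$ vertices $z_i$, so it uses exactly $h$ gadgets. The first part is therefore a path of $G'$ on $\kappa$ vertices. Conversely, every such path extends to a Hamiltonian cycle in this way.

Finally, the standard local reduction from directed to undirected Hamiltonian cycles~\cite{Karp} only triples the number of vertices.
\end{proof}

\section{Conclusions}

In undirected graphs, the exponential cost of finding a cycle of prescribed length can be confined to local computation. It is enough for the nodes to share one graph with $\tilde O(n^{1+\varepsilon}+kn)$ edges, and for each of them to learn $\tilde O(n)$ further edges. A similar result for directed graphs would speed up the detection of all large fixed cliques.

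Our evidence for the term linear in $k$ concerns only $k=n$. We do not know whether this term is needed at intermediate lengths such as $k=\sqrt n$. Also, Theorem~\ref{thm:structure} does not refer to any model of computation, and it would be interesting to know whether preservers can be computed and used efficiently in the CONGEST model.

{\small
\begin{thebibliography}{99}
\setlength{\itemsep}{2pt}

\bibitem{ELSX} Ajaykrishnan E~S, D.~Lokshtanov, S.~Saurabh, and J.~Xue. After ETH: Subexponential parameterized algorithms for undirected paths and cycles. arXiv:2612.13406, 2026.

\bibitem{AN} N.~Alon and M.~Naor. Derandomization, witnesses for Boolean matrix multiplication and construction of perfect hash functions. \emph{Algorithmica}, 16:434--449, 1996.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick. Color-coding. \emph{Journal of the ACM}, 42(4):844--856, 1995.

\bibitem{BCDF} I.~Bez\'akov\'a, R.~Curticapean, H.~Dell, and F.~V. Fomin. Finding detours is fixed-parameter tractable. In \emph{Proc.\ ICALP}, 2017.

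\bibitem{BP} G.~Bodwin and S.~Patel. A trivial yet optimal solution to vertex fault tolerant spanners. In \emph{Proc.\ PODC}, 2019.

\bibitem{BS} J.~A. Bondy and M.~Simonovits. Cycles of even length in graphs. \emph{Journal of Combinatorial Theory, Series B}, 16(2):97--105, 1974.

\bibitem{Survey} K.~Censor-Hillel. Distributed subgraph finding: Progress and challenges. arXiv:2203.06597, 2022.

\bibitem{CEV} K.~Censor-Hillel, T.~Even, and V.~Vassilevska Williams. Faster cycle detection in the congested clique. arXiv:2408.15132, 2024.

\bibitem{CFGLLO} K.~Censor-Hillel, O.~Fischer, T.~Gonen, F.~Le Gall, D.~Leitersdorf, and R.~Oshman. Fast distributed algorithms for girth, cycles and small subgraphs. In \emph{Proc.\ DISC}, 2020. arXiv:2101.07590.

\bibitem{CKKLPS} K.~Censor-Hillel, P.~Kaski, J.~H. Korhonen, C.~Lenzen, A.~Paz, and J.~Suomela. Algebraic methods in the congested clique. In \emph{Proc.\ PODC}, 2015. Numbering refers to arXiv:1503.04963.

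\bibitem{CVX} T.~M. Chan, V.~Vassilevska Williams, and Y.~Xu. Algorithms, reductions and equivalences for small weight variants of all-pairs shortest paths. In \emph{Proc.\ ICALP}, 2021.

\bibitem{DLP} D.~Dolev, C.~Lenzen, and S.~Peled. ``Tri, tri again'': Finding triangles and small subgraphs in a distributed setting. In \emph{Proc.\ DISC}, 2012.

\bibitem{DKO} A.~Drucker, F.~Kuhn, and R.~Oshman. On the power of the congested clique model. In \emph{Proc.\ PODC}, 2014.

\bibitem{Dupont} E.~Dupont, M.~Eisenberger, B.~Kozlovskii, A.~Mehrabian, F.~J.~R. Ruiz, A.~See, R.~Zhou, J.~Alman, V.~Vassilevska Williams, and M.~Balog. Improving the matrix multiplication exponent with modern optimization and AlphaEvolve. arXiv:2608.16884, 2026.

\bibitem{Karp} R.~M. Karp. Reducibility among combinatorial problems. In \emph{Complexity of Computer Computations}, pages 85--103. Plenum, 1972.

\bibitem{KK} T.~Koana and S.~Kumabe. On problems exactly as hard as FPT${}={}$W[1]. arXiv:2612.10657, 2026.

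\bibitem{KS} J.~H. Korhonen and J.~Suomela. Towards a complexity theory for the congested clique. In \emph{Proc.\ SPAA}, 2018. arXiv:1705.03284.

\bibitem{LMSV} S.~Lattanzi, B.~Moseley, S.~Suri, and S.~Vassilvitskii. Filtering: A method for solving graph problems in MapReduce. In \emph{Proc.\ SPAA}, 2011.

\bibitem{Lenzen} C.~Lenzen. Optimal deterministic routing and sorting on the congested clique. In \emph{Proc.\ PODC}, 2013.

\bibitem{OpenAI} OpenAI. An upper bound of $9/4$ for the matrix multiplication exponent. Preprint, \url{github.com/openai/math}, October 2026.

\bibitem{PP} M.~Parter and D.~Peleg. Sparse fault-tolerant BFS trees. In \emph{Proc.\ ESA}, 2013.

\bibitem{Seidel} R.~Seidel. On the all-pairs-shortest-path problem in unweighted undirected graphs. \emph{Journal of Computer and System Sciences}, 51(3):400--403, 1995.

\bibitem{Verstraete} J.~Verstra\"ete. On arithmetic progressions of cycle lengths in graphs. \emph{Combinatorics, Probability and Computing}, 9(4):369--373, 2000.

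\end{thebibliography}
}

\end{document}
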